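\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\zmin}{t_{\min}}
\newcommand{\abs}[1]{\left|#1\right|}

\title{Concentration for Random Sets from a Single Derivative}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The members of a population turn red independently with probability $p$, and an observer who sees the colors then picks a finite set $T$. Segal-Halevi and Hassidim showed that if the observer has at most $(j+1)^{d-1}$ options of each size $j$, then with high probability the number of reds in $T$ is within $d\sqrt{|T|\ln|T|}$ of $p|T|$. Their proof rests on Hoeffding's inequality. We give a proof that assumes no concentration inequality: it differentiates one polynomial, once, and takes one union bound. It uses no Markov inequality, moment generating function, Taylor expansion or optimization. The factor $d$ improves to $\sqrt d$, which is the correct order.
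\end{abstract}

\section{Introduction}
The same random sample is often used both to choose a group and to estimate its size. A seller, for instance, may fit a price to a sample of buyers, and then use that sample to estimate how many buyers will accept the price. The choice can bias the estimate. Segal-Halevi and Hassidim \cite{SH} study this effect in the following model.

Let $O$ be a population, finite or infinite, whose subjects become red independently with probability $p\in[0,1]$. For a finite set $T\subseteq O$, write $T^R$ for its red part, and call $\abs{|T^R|-p|T|}$ its \emph{imbalance}. How large can the imbalance be? This depends on how $T$ is chosen:
\begin{itemize}
\item If $T$ is fixed in advance, then $|T^R|$ is binomial, and it stays close to its mean.
\item If $T$ is chosen freely once the colors are known, then it may be entirely red, and its imbalance may be linear in its size.
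\end{itemize}
The main result of \cite{SH}, the Random-set Sampling Lemma (Lemma 3.5 there), lies between these cases. It assumes that $T$ has at most $(j+1)^{d-1}$ possible values of each size $j$, where $d\geq1$ is an integer, and concludes that for every $\zmin>0$:
\begin{align}\label{eq:original}
\text{w.p. } 1-\frac{4}{\zmin}: && |T|\geq\zmin \implies \abs{|T^R|-p|T|}<d\sqrt{|T|\ln|T|}.
\end{align}
Here and below, ``w.p.\ $y$'' says that the statement after the colon has probability $y$ or more.

Our aim is a proof of \eqref{eq:original} that is short even when nothing is taken for granted. The idea is to vary the probability of red. As it rises from $p$, the chance of seeing too many reds grows quickly. That chance can never pass $1$, so it must have started small. Sections \ref{sec:det} and \ref{sec:rnd} contain the whole proof. Section \ref{sec:disjoint} gives two extremal examples, and Section \ref{sec:related} compares the proof with earlier ones and credits its ingredients.

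\section{Deterministic-set Sampling Lemma}\label{sec:det}
We begin with one fixed set. The inequality is classical \cite{Okamoto,Hoeffding}; our interest is in its proof.

\begin{lemma}[Deterministic-set Sampling Lemma]\label{lem:det}
Let $h$ be a fixed set of $j\geq1$ subjects, and let $q>0$. Then:
\begin{align*}
\text{w.p. } 1-2e^{-2q^2/j}: && \abs{|h^R|-pj}<q.
\end{align*}
\end{lemma}
\begin{proof}
Put $a:=p+q/j$. It suffices to show that $\Pr[|h^R|\geq aj]\leq e^{-2q^2/j}$, since the other tail follows by exchanging red and non-red. We may assume $a\leq1$, as otherwise the event is empty. If subjects were red with probability $x$, the event would have probability
\begin{align*}
f(x):=\sum_{aj\leq s\leq j}\binom{j}{s}x^s(1-x)^{j-s}.
\end{align*}
For $0<x<a$, differentiating the term with index $s$ multiplies it by
\begin{align}\label{eq:derivative}
\frac{s-jx}{x(1-x)}\geq 4j(a-x),
\end{align}
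because $s\geq aj$ and $x(1-x)\leq1/4$. So $f'(x)\geq4j(a-x)f(x)$, which says that $f(x)\,e^{2j(a-x)^2}$ is non-decreasing on $[0,a]$. Comparing $x=p$ with $x=a$ gives $f(p)\,e^{2q^2/j}\leq f(a)\leq1$.
\end{proof}

\section{$d$-bounded random-sets}\label{sec:rnd}
We now let the set depend on the colors, using the terminology of \cite{SH}.

\begin{definition}
A \textbf{random-set} is a random finite subset $T$ of $O$, which may depend on the coloring. Its \textbf{support} is the family of all sets $h$ with $\Pr[T=h]>0$.\footnote{As in \cite{SH}, it is understood that $T$ belongs to its support with probability $1$. This is automatic when $O$ is countable.}
\end{definition}

\begin{definition}
Let $d\geq1$. A set-family is \textbf{$d$-bounded} if it has at most $(j+1)^{d-1}$ members of each size $j\geq1$. A random-set is \textbf{$d$-bounded} if its support is.
\end{definition}

\begin{lemma}[Random-set Sampling Lemma, sharpened]\label{lem:rnd}
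For every $d$-bounded random-set $T$ and every $\zmin\geq2$:
\begin{align}\label{eq:new}
\text{w.p. } 1-\frac{2}{\zmin-1}: && |T|\geq\zmin \implies \abs{|T^R|-p|T|}<\sqrt{d\,|T|\ln|T|}.
\end{align}
\end{lemma}
\begin{proof}
Call a set of size $j\geq2$ \emph{bad} if its imbalance is at least $\sqrt{dj\ln j}$. By Lemma \ref{lem:det}, a fixed set of size $j$ is bad with probability at most $2j^{-2d}$. The support of $T$ has at most $(j+1)^{d-1}\leq j^{2d-2}$ sets of that size. So the probability that it contains any bad set of size at least $\zmin$ is at most
\[
\sum_{j\geq\zmin}\frac{2}{j^2}
\leq\sum_{j\geq\zmin}\left(\frac{2}{j-1}-\frac{2}{j}\right)
\leq\frac{2}{\zmin-1}.\qedhere
\]
\end{proof}

The bound in \cite{SH} is also stated in terms of the \emph{UI dimension}. For a random-set with support $H$, this is the least integer $d\geq1$ such that $\{h\cap h' : h\in H\}$ is $d$-bounded for all sets $h'$. Both forms follow.

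\begin{corollary}
Statement \eqref{eq:original} holds for every $d$-bounded random-set, and in particular for every random-set of UI dimension $d$.
\end{corollary}
\begin{proof}
If $\zmin<2$, there is nothing to prove. Otherwise $2/(\zmin-1)\leq4/\zmin$ and $\sqrt d\leq d$, so \eqref{eq:new} implies \eqref{eq:original}. For the UI dimension, take $h'=O$.
\end{proof}

\section{Random-sets with disjoint values}\label{sec:disjoint}
The examples in this section are not needed for the proof. The first shows that the union bound loses almost nothing, and that every proof of \eqref{eq:original} must yield a binomial tail estimate.

\begin{example}\label{exm:needed}
Let $\zmin>4$, and take disjoint sets $h_j$ with $|h_j|=j$, one for each integer $j\geq\zmin$. Let $T$ be the first $h_j$ whose imbalance is at least $\sqrt{j\ln j}$, or $\emptyset$ if there is none. Then $T$ is $1$-bounded. Let $\pi_j$ be the binomial tail probability that $h_j$ has such an imbalance, and put $\sigma:=\sum_{j\geq\zmin}\pi_j$. By independence, the implication in \eqref{eq:original} with $d=1$ fails with probability
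\begin{align*}
1-\prod_{j\geq\zmin}(1-\pi_j)\geq1-e^{-\sigma}\geq\frac{\sigma}{1+\sigma}.
\end{align*}
Thus \eqref{eq:original} forces $\sigma\leq4/(\zmin-4)$. The union bound, which is $\sigma$, is accurate to within a factor $1+\sigma$. \qed
\end{example}

The second shows that $\sqrt d$ in \eqref{eq:new} cannot be replaced by any $o(\sqrt d)$.

\begin{example}
Let $p=1/2$ and $\zmin=j$. Take $4^j$ disjoint sets of size $j$, and let $T$ be the first among them with the most reds. Then $T$ is $d$-bounded for $d:=1+\lceil j\ln4/\ln(j+1)\rceil$. The probability that $T$ is not entirely red is $(1-2^{-j})^{4^j}\leq e^{-2^j}$. So as $j\to\infty$, the imbalance equals $j/2$ with probability tending to $1$. Meanwhile $d\to\infty$ and $\sqrt{dj\ln j}=(1+o(1))\,j\sqrt{\ln4}$. \qed
\end{example}

\section{Related Work in Probability and Learning Theory}\label{sec:related}

\subsection{Random-set Sampling Lemma and the union bound}
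The closest work is \cite{SH}, which contains the only earlier proof of \eqref{eq:original} known to us. It quotes Hoeffding's inequality, takes a union bound within each size, and takes another over the sizes. Adding up failure probabilities over the support is therefore their step. It is also the step behind the Occam's-razor bounds of learning theory \cite[Chapter 7]{SB}. We keep it, and Example \ref{exm:needed} shows that it is essentially exact.

Our changes to this step are small. We use a lower threshold, and this alone accounts for the improvement from $d$ to $\sqrt d$. We also telescope the final sum, where \cite{SH} approximates it by a slightly smaller integral. The rules in \cite{SH} for estimating the UI dimension are tools for checking the hypothesis. They play no part in either proof, and they can be combined with \eqref{eq:new} as they stand.

\subsection{Deterministic-set Sampling Lemma and Chernoff bounds}
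The simplification is in the part that \cite{SH} delegates to a citation. There is little freedom here. A tail bound $e^{-cq^2/j}$ leads, for $d=1$, to the sum $\sum_{j\geq\zmin}j^{-c}$, and this is not $O(1/\zmin)$ for any $c<2$. So the sharp constant $c=2$ is required. The earlier proofs we know fall into three groups.
\begin{itemize}
\item Hoeffding's method \cite{Hoeffding} introduces a parameter $\lambda$, applies Markov's inequality to $e^{\lambda|h^R|}$, and factors the expectation. It then bounds the logarithm of each factor by a second derivative and Taylor's theorem, and finally optimizes $\lambda$.
\item The first four proofs in Mulzer's survey \cite{Mulzer} arrive at the bound $e^{-jD(a\|p)}$, where $D$ is the binary relative entropy. A second argument, Pinsker's inequality $D(a\|p)\geq2(a-p)^2$, is then needed.
\item Several elementary proofs give up the constant, and so do not yield \eqref{eq:original}. The one in \cite[Section 8]{Cerf} gives $c=1/2$, the one in \cite[Section 2]{HH} gives $c=2/3$ for $p=1/2$, and the fifth proof in \cite{Mulzer} gives $c=1/64$.
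\end{itemize}
In Lemma \ref{lem:det}, the single inequality \eqref{eq:derivative} does all of this work and gives $c=2$.

Its ingredients are known. Comparing the bias $p$ with the bias $a$ is the classical change of measure, as in Chen's likelihood-ratio method \cite{Chen} and the encoding proof in \cite[Section 3.4]{Mulzer}. Differentiating a probability with respect to the bias is the calculation behind the Margulis--Russo formula; see \cite[Section 5]{Cerf}. Bounding a first derivative by means of $x(1-x)\leq1/4$ is the textbook proof of Pinsker's inequality \cite[Lemma 11.6.1]{CT}. We apply this last device to the tail probability itself. The change of measure and Pinsker's inequality then merge into one step, and neither a likelihood ratio nor an entropy has to be computed. We know of no reference for this shortcut, although an argument so short may well be folklore.

\end{document}
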